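\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,booktabs,xcolor,mdframed}
\usepackage[hypertexnames=false]{hyperref}
\definecolor{theoremcolor}{HTML}{F2F2F2}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\gs}{\gamma^\star}
\newcommand{\eps}{\varepsilon}

\title{Metric Entropy and Sample Compression at Optimal Scale:\\ The Factor Two Is Necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\gs$ be the scale above which a bounded function class has finite fat-shattering dimension. Aiyer, Mansour, Moran, Shao and Waknine (2026) proved that its $\ell_\infty$ metric entropy on $n$ points is $O(\log^2 n)$ at scales above $\gs/2$ and $O(\log n)$ at scales above $2\gs$. They showed that the first bound is essentially tight below $\gs$, and left the range $(\gs,2\gs]$ open.

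We prove that the threshold for logarithmic entropy is exactly $2\gs$: there is a class whose entropy is $\Omega(\log^{25/24}n)$ at every scale up to and including $2\gs$. It follows that $2\gs$ is also the threshold for sample compression of bounded size. Up to scale $3\gs/2$ we obtain the stronger lower bound $\log^{4/3-o(1)}n$.

We also improve the upper bound throughout the open range, to $O(\log^2n/\log\log n)$ above $\gs$ and to $O(\log^{3/2}n)$ above $3\gs/2$. Finally, we show that the optimal factor in the scale is $3/2$ for classes of dimension one, and equals $2$ from dimension two on.
\end{abstract}

\section{Introduction}

For binary classes, finite VC dimension is equivalent to each of four properties: learnability, uniform convergence, polynomial growth, and sample compression of bounded size \cite{VC71,Sauer72,MY16}. For real-valued classes, each property holds only up to some accuracy. A quantitative version of the equivalence should therefore say, for each of the four, what accuracy a finite dimension guarantees.

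Let $\cF\subset[-R,R]^\cX$. A finite set $I\subset\cX$ is \emph{$\gamma$-shattered} if there are thresholds $(r_x)_{x\in I}$ such that every labeling of $I$ by ``high'' and ``low'' is realized by some $f\in\cF$. Here high means $f(x)\ge r_x+\gamma/2$ and low means $f(x)\le r_x-\gamma/2$. The supremum of the sizes of such sets is $\fat_\gamma(\cF)$, and the \emph{critical scale} of $\cF$ is
\[
\gs=\inf\{\gamma>0:\fat_\gamma(\cF)<\infty\}.
\]
Let $N(\cF,\gamma,n)$ be the number of closed $\ell_\infty$ balls of radius $\gamma$, with arbitrary centers, needed to cover the restriction of $\cF$ to a worst-case set of at most $n$ points. The \emph{metric entropy} is $H(\cF,\gamma,n)=\log N(\cF,\gamma,n)$; logarithms are in base $2$. A \emph{$\gamma$-compression scheme of size $k$} is a map $\rho:(\cX\times\R)^k\to\R^\cX$ with the following property. For every $f\in\cF$ and finite nonempty $X\subset\cX$, there are $k$ examples $(x,f(x))$ with $x\in X$ that $\rho$ maps to a function within $\gamma$ of $f$ on $X$.

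Aiyer, Mansour, Moran, Shao and Waknine \cite{AMMSW26} proved two main theorems about these scales. The first, extending work of Long \cite{Long01}, locates learnability at $\gs/2$ and uniform convergence at $\gs$. Alon, Hanneke, Moran and Waknine \cite{AHMW26} have since found its optimal sample complexity. The second concerns the other two properties. It gives $H(\cF,\gamma,n)=O(\log^2n)$ for $\gamma>\gs/2$. Together with the compression lemma in its proof, it also gives
\begin{equation}\label{eq:known}
\gamma>2\gs\ \Longrightarrow\ H(\cF,\gamma,n)=O(\log n)\text{ and $\cF$ has a $\gamma$-compression scheme of finite size.}
\end{equation}
The accompanying lower bound stops at $\gs$, and \cite{AMMSW26} pose the range $\gs<\gamma\le2\gs$ as an open problem. In that range nothing was known beyond $\Omega(\log n)$ and $O(\log^2n)$.

This paper strengthens the second theorem. Our main result is that the factor $2$ in \eqref{eq:known} is optimal, so the optimal scale is now known for all four properties.

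\begin{mdframed}[backgroundcolor=theoremcolor,linewidth=0pt]
\begin{restatable}{theorem}{ThmMain}\label{thm:main}
For every $\gs>0$ there is a bounded class $\cF$ with critical scale $\gs$ such that
\[
H(\cF,2\gs,n)=\Omega\bigl(\log^{25/24}n\bigr).
\]
Moreover, the following are equivalent for $c>0$:
\begin{enumerate}
\item every bounded class with critical scale $\gs>0$ satisfies $H(\cF,c\gs,n)=O(\log n)$;
\item every such class has a $c\gs$-compression scheme of finite size;
\item $c>2$.
\end{enumerate}
\end{restatable}
\end{mdframed}

We prove this in Section~\ref{sec:main}. The implications from (3) are \eqref{eq:known}; the lower bound and the implications to (3) are new.

\paragraph{The Intermediate Range.}
Our second result improves the upper bound at every scale in $(\gs,2\gs]$, and gives a larger lower bound on the first half of this interval.

\begin{mdframed}[backgroundcolor=theoremcolor,linewidth=0pt]
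\begin{restatable}{theorem}{ThmRange}\label{thm:range}
Every bounded class $\cF$ with critical scale $\gs>0$ satisfies
\[
H(\cF,\gamma,n)=\begin{cases}
O(\log^2n/\log\log n)&\text{if }\gamma>\gs,\\[2pt]
O(\log^{3/2}n)&\text{if }\gamma>\tfrac32\gs,
\end{cases}
\]
with constants depending on $\cF$ and $\gamma$. On the other hand, for every $\gs>0$ some bounded class with critical scale $\gs$ satisfies
\[
H\bigl(\cF,\tfrac32\gs,n\bigr)=\Omega\bigl(\log^{4/3}n\,/\,(\log\log n)^{1/3}\bigr).
\]
\end{restatable}
\end{mdframed}

The proof is completed in Section~\ref{sec:range}. The upper bounds are linear in the fat-shattering dimension (Lemma~\ref{lem:cover}). The table shows the resulting picture, in which the two middle rows are new. The worst-case entropy changes order at both ends of the open range: it falls below $\log^2 n$ on passing $\gs$, and reaches $\log n$ only on passing $2\gs$.

\begin{center}
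\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\toprule
Scale & Every class & Some class & Reference\\
\midrule
$\gs/2<\gamma<\gs$ & $O(\log^2n)$ & $\Omega(\log^2n)$, infinitely often & \cite{AMMSW26,Pab26}\\
$\gs<\gamma\le\frac32\gs$ & $O(\log^2n/\log\log n)$ & $\Omega(\log^{4/3-o(1)}n)$ & Theorem~\ref{thm:range}\\
$\frac32\gs<\gamma\le2\gs$ & $O(\log^{3/2}n)$ & $\Omega(\log^{25/24}n)$ & Theorems~\ref{thm:main} and \ref{thm:range}\\
$\gamma>2\gs$ & $O(\log n)$ & $\Omega(\log n)$ & \cite{AMMSW26}\\
\bottomrule
\end{tabular}
\end{center}

We do not determine the exponents in the middle rows, and we do not know whether the two rows really differ. Nor do we address whether the constant in \eqref{eq:known} can be made linear in the dimension.

\subsection{Dimension One and Dimension Two}

The factor $2$ is already needed in dimension two. In dimension one the answer is different.

\begin{restatable}{prop}{PropDim}\label{prop:dim}
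Let $0<\eps\le\gamma\le 2R$.
\begin{enumerate}
\item If $\cF\subset[-R,R]^\cX$ and $\fat_\gamma(\cF)\le1$, then $N(\cF,\frac32\gamma+\eps,n)\le12Rn/\eps$.
\item For every $c<\frac32$, some bounded class with $\fat_\gamma(\cF)\le1$ has $N(\cF,c\gamma,n)=n^{\omega(1)}$.
\item For every $c<2$, some bounded class with $\fat_\gamma(\cF)\le2$ has $N(\cF,c\gamma,n)=n^{\omega(1)}$.
\end{enumerate}
\end{restatable}

See Section~\ref{sec:dim} for the proof.

\section{Related Work}

The first $O(\log^2n)$ entropy bound in terms of fat-shattering dimension is due to Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH97}, who asked whether one logarithm suffices. Bartlett and Long \cite{BL98} lowered the scale at which it holds. Rudelson and Vershynin \cite{RV06} proved $O(\log^{1+\delta}n)$ at scale $C\gs/\delta$, for a universal constant $C$. Our upper bounds follow their method, which combines Pajor's count of shattered sets \cite{Pajor85} with a tail estimate on each coordinate. What we add is a form of the argument in which each step loses exactly $\gamma$ in the scale.

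The bound \eqref{eq:known} comes from a real-valued version of the compression scheme of Moran and Yehudayoff \cite{MY16}. The later paper \cite{AHMW26} obtains $\ell_2$ covers at the optimal scale whose size does not depend on $n$. Such covers allow large errors on a few points, so they do not settle the $\ell_\infty$ question.

The earlier superlogarithmic lower bounds come from partial concept classes that are hard to disambiguate \cite{AHHM21}. These rest on counterexamples to the Alon--Saks--Seymour conjecture \cite{Goos15,BBGJK21}, recently made optimal by Pabbaraju \cite{Pab26}. A partial class yields functions with three equally spaced values, which is why these bounds stop at $\gs$. Our classes have four and five values, and are built directly.

Several ingredients of our constructions come from elsewhere. Lemma~\ref{lem:tour} is Erd\H{o}s's theorem on tournaments \cite{Erdos63}; Simon \cite{Simon22} used such tournaments to separate models of teaching. The rule that the test reading deeper wins, in Lemma~\ref{lem:four}, is adapted from the comparison of buckets in Pabbaraju's unambiguous DNFs \cite{Pab26}. Lemma~\ref{lem:code} uses multilinear forms over a finite field, their contractions, and a small exceptional set of directions. To our recollection, the same device underlies the counterexample to duality of metric entropy in \cite{OAI26}, and we claim no priority for it. The plan of forcing short paths through a small set, in Lemma~\ref{lem:five}, was suggested by the hyperbolic complexes of Natarajan dimension one in \cite{BCDMY22}. The only result our proofs take from the literature without proof is \eqref{eq:known}.

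\section{Proof Overviews}

\subsection{Proof Overview of Theorem~\ref{thm:main}}

We construct functions with values in $\{-2,\dots,2\}$ that shatter no three points with gap larger than $1$. A cover of radius below $2$ must use different centers for two functions that take the values $-2$ and $2$ at some point. So we need few points, which we call \emph{tests}, and many pairs of functions separated in this way.

The functions are indexed by codewords. A codeword has many \emph{views}, each holding a small fraction of its information. A test specifies two patterns and a set of views. Its value is $\pm1$ if some view in the set matches the corresponding pattern. Its value is $\pm2$ if all of them match and one further view takes a prescribed value. A test has a description about as long as one view, which keeps the domain small.

There are two kinds of threshold. At an \emph{outer} threshold, one label forces the value $\pm2$ and so reveals an entire view. We use a tournament to arrange that, for any two tests, the view revealed by one belongs to the set examined by the other. This prevents them from being shattered together.

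The \emph{middle} threshold is the main difficulty, because a value $\pm1$ can be witnessed by any view in the set. If two tests $x,x'$ are shattered there, a short chain of overlapping views joins the two patterns of $x$. The code forces that chain through a small exceptional set $E$. To use this, we let one half of the codeword choose the addresses at which the other half is viewed. Two addresses witnessing opposite sides of $x'$ then determine a parameter $p'$ of $x'$, up to a short list. Hence $E$ is dangerous for only a few values of $p'$, and a second tournament avoids them.

\subsection{Proof Overview of Theorem~\ref{thm:range}}

With four values there is no middle threshold, and a cheaper construction gives the lower bound.

For the upper bounds, we choose a subclass that maximizes its size divided by the $\lambda$-th power of the number of configurations it shatters. In this subclass, moving a threshold outward by $\gamma$ raises the corresponding tail probability to the power $\lambda$. Once the tails are of order $d/n$, where $d$ is the dimension, a few boxes cover half of the subclass. The cost in entropy is about $\lambda d\log n$, and wider boxes allow a smaller $\lambda$.

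\section{Proofs of the Lower Bounds}

\subsection{Combinatorial Lemmas}

For a function $z$ on $V^g$ and $v\in V$, let $z|_v$ be its restriction to the tuples that contain $v$. We apply this notation coordinatewise to tuples of functions.

\begin{lemma}[Codes]\label{lem:code}
Let $g,D\ge1$ be integers, $V$ a finite set with $|V|>2gD^g$, and $q>g^2|V|^{2g}$ a prime power. There is a linear space $\cP$ of functions $V^g\to\FF_q$ such that:
\begin{enumerate}
\item $|\cP|=q^{D^g}$;
\item for each $v\in V$, there are at most $q^{gD^{g-1}}$ restrictions $z|_v$ with $z\in\cP$;
\item for each nonzero $z\in\cP$ there is a set $E(z)\subset V$ of size at most $2gD^g$ such that every zero of $z$ has an entry in $E(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $M=D^g$. Choose independent uniform vectors $u_{v,k}\in\FF_q^D$ for $v\in V$ and $k\in[g]$. For each of the $q^M$ $g$-linear forms $\psi$ on $\FF_q^D$, let
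\[
z_\psi(v_1,\dots,v_g)=\psi(u_{v_1,1},\dots,u_{v_g,g}),
\]
and let $\cP$ consist of these functions. The restriction $z_\psi|_v$ is determined by $g$ forms in $g-1$ arguments, which gives (2).

Substituting a uniform vector into one argument of a nonzero multilinear form gives the zero form with probability at most $1/q$. So for $\psi\ne0$, a fixed tuple is a zero of $z_\psi$ with probability at most $g/q$. These events are independent for pairwise disjoint tuples, meaning tuples with no common entries. The probability that some $z_\psi$ with $\psi\neq0$ has $2M$ pairwise disjoint zeros is thus at most
\[
q^M|V|^{2gM}(g/q)^{2M}=\bigl(g^2|V|^{2g}/q\bigr)^M<1.
\]
Fix vectors for which this does not happen. For $\psi\ne0$, the entries of a maximal family of pairwise disjoint zeros form a set as in (3). This set is not all of $V$, so $z_\psi\ne0$, which gives (1).
\end{proof}

Whenever we use the lemma, we fix one choice of $E(z)$ for each $z\ne0$.

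\begin{lemma}[Tournaments \cite{Erdos63}]\label{lem:tour}
For every integer $t\ge1$ there are a set $V$ of size $8^t$ and subsets $J(v)\subset V$, $v\in V$, such that:
\begin{enumerate}
\item for all $v,w\in V$, possibly equal, $w\in J(v)$ or $v\in J(w)$;
\item every subset of $V$ of size at most $t$ is disjoint from some $J(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a uniformly random tournament, and let $J(v)$ consist of $v$ and its out-neighbors. Then (1) holds. Since $4^t\ge4t^2$, property (2) fails with probability at most
\[
8^{t^2}(1-2^{-t})^{8^t-t}\le\exp\bigl(t^2\ln8-4^t+\tfrac12\bigr)<1.\qedhere
\]
\end{proof}

A \emph{test system} consists of finite sets $\Omega$ and $X$ and, for each test $x\in X$ and sign $b\in\{-,+\}$, sets
\[
A_x^b\subset B_x^b\subset\Omega\qquad\text{with}\qquad B_x^-\cap B_x^+=\emptyset.
\]
The test $x$ \emph{separates} $\omega^-$ from $\omega^+$ if $\omega^-\in A_x^-$ and $\omega^+\in A_x^+$. A test $x'$ \emph{controls} $x$ if, for all signs $b,b'$,
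\[
A_{x'}^{b'}\cap A_x^b\ne\emptyset\quad\Longrightarrow\quad A_{x'}^{b'}\subset B_x^b.
\]
We consider two conditions on the system.
\begin{itemize}
\item[(C)] Of any two tests, at least one controls the other.
\item[(M)] For any two tests $x,x'$, at least one of the four sets $B_x^b\cap B_{x'}^{b'}$ is empty.
\end{itemize}
Each $\omega\in\Omega$ defines two functions on $X$:
\[
h_\omega(x)=\mathbf 1[\omega\in A_x^+]+\mathbf 1[\omega\in B_x^+]-\mathbf 1[\omega\in A_x^-],
\qquad
f_\omega(x)=h_\omega(x)-\mathbf 1[\omega\in B_x^-].
\]
They take values in $\{-1,\dots,2\}$ and $\{-2,\dots,2\}$, respectively. If $x$ separates $\omega^-$ from $\omega^+$, then
\begin{equation}\label{eq:sep}
h_{\omega^+}(x)-h_{\omega^-}(x)=3,\qquad f_{\omega^+}(x)-f_{\omega^-}(x)=4.
\end{equation}

\begin{lemma}[Dimension of a Test System]\label{lem:system}
Let $\gamma>1$. Under \textup{(C)}, the class $\{h_\omega:\omega\in\Omega\}\cup\{0\}$ has $\fat_\gamma\le1$. Under \textup{(C)} and \textup{(M)}, the class $\{f_\omega:\omega\in\Omega\}\cup\{0\}$ has $\fat_\gamma\le2$.
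\end{lemma}

\begin{proof}
Add to $\Omega$ an element that lies in none of the sets. It represents the zero function and affects neither condition.

Consider a $\gamma$-shattered set. The functions are integer-valued and $\gamma>1$. So each point $x$ of the set has an integer $k$ such that low values are at most $k-1$ and high values are at least $k+1$. Call $x$ \emph{outer} if, for some sign $b$, one label forces $\omega\in A_x^b$ and the other forces $\omega\notin B_x^b$. For the functions $h_\omega$ we have $k\in\{0,1\}$, and both cases are outer. For the functions $f_\omega$, the cases $k=\pm1$ are outer. In the remaining case $k=0$, the labels force $\omega\in B_x^-$ and $\omega\in B_x^+$; call such a point \emph{middle}.

Suppose the set has two outer points $x,x'$, with signs $b,b'$. Then $A_{x'}^{b'}$ meets both $A_x^b$ and the complement of $B_x^b$, so $x'$ does not control $x$. By symmetry $x$ does not control $x'$, contradicting (C). Two middle points would contradict (M).
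\end{proof}

\begin{lemma}[Disjoint Unions]\label{lem:union}
For $K\ge2$, let $\cF_K\subset[-2,2]^{X_K}$ be classes on disjoint finite domains. Assume that each contains the zero function and has $\fat_\gamma\le d$ for all $\gamma>1$. Let $\lambda_K\in[1,2]$ tend to $1$. Let $\cF$ consist of the functions in the classes $\lambda_K\cF_K$ and the indicators of finite subsets of a further countably infinite set $X_0$, all extended by zero. Then $\cF$ has critical scale $1$. If all $\lambda_K$ equal $1$, then $\fat_\gamma(\cF)\le d$ for every $\gamma>1$.
\end{lemma}

\begin{proof}
At each point of a shattered set, some label excludes the value $0$. Hence some function is nonzero on the whole set, and the set lies in a single block. The block $X_0$ has infinite dimension at scales $\gamma\le1$ and dimension zero above $1$. For $\gamma>1$, every block with $\lambda_K<\gamma$ has dimension at most $d$. Only finitely many blocks remain, and each is finite.
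\end{proof}

\subsection{A Construction with Four Values}

\begin{lemma}\label{lem:four}
For every integer $D\ge2$ there is a test system satisfying \textup{(C)} in which any two distinct elements are separated by some test, and
\[
\log|X|=O(D^3\log D),\qquad\log|\Omega|=\Theta(D^4\log D).
\]
\end{lemma}

\begin{proof}
Let $k=D^2$ and $V=[k]\times[4D^2+1]$. Let $q$ be the least power of $2$ above $4|V|^4$, so that $\log q=\Theta(\log D)$. Take $\cP$ from Lemma~\ref{lem:code} with $g=2$, and put $\Omega=\cP^k$. Then $\log|\Omega|=D^4\log q$.

Given distinct $a^-,a^+\in\Omega$, choose $i$ with $a_i^-\ne a_i^+$, and let $E=E(a_i^+-a_i^-)$. For $j\in[k]$, let $u_j$ be the least $u$ with $(j,u)\notin E$. Since $|E|\le4D^2$, these depths exist and $\sum_ju_j\le5D^2$. Define
\begin{align*}
A^b&=\bigl\{c\in\Omega:\ c_i=a_i^b,\ \text{ and }\ c_j|_{(i,u)}=a_j^b|_{(i,u)}\text{ for all }j\in[k],\ u\le u_j\bigr\},\\
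B^b&=\bigl\{c\in\Omega:\ c_i|_{(j,u_j)}=a_i^b|_{(j,u_j)}\text{ for some }j\in[k]\bigr\}.
\end{align*}
Clearly $a^b\in A^b\subset B^b$. Suppose $c$ lies in $B^-$ through $j$ and in $B^+$ through $j'$. Then $a_i^-$ and $a_i^+$ agree at $((j,u_j),(j',u_{j'}))$. This pair has no entry in $E$, a contradiction. So $B^-\cap B^+=\emptyset$.

A test is the data used in this definition: the index $i$, the functions $a_i^\pm$ (which determine the depths), and at most $10D^2$ restrictions. Therefore
\[
|X|\le k\cdot q^{2D^2}\cdot q^{10D^2\cdot2D}=2^{O(D^3\log D)}.
\]

To check (C), take tests $x,x'$ with indices $i,i'$ and depths $(u_j)$, $(u'_j)$. By symmetry, assume $u_{i'}\le u'_i$. Then all $c\in A_{x'}^{b'}$ have the same restriction $c_i|_{(i',u_{i'})}$. If one of them lies in $A_x^b$, this common restriction is $a_i^b|_{(i',u_{i'})}$, so all of them lie in $B_x^b$. Thus $x'$ controls $x$.
\end{proof}

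\subsection{A Construction with Five Values}

\begin{lemma}\label{lem:five}
For every integer $K\ge2$ there is a test system satisfying \textup{(C)} and \textup{(M)}, with $\log|X|=O(K^{24})$, such that every coloring of $\Omega$ that gives separated elements different colors uses $2^{\Omega(K^{25})}$ colors.
\end{lemma}

\begin{proof}
Put $D=K^6$ and $T=10K^5$. Apply Lemma~\ref{lem:tour} with $t=4D^2+T$ to get a set $V$, and with $t=T+T^2K$ to get a disjoint set $P$. We write $J(\cdot)$ for both families of subsets. Note that $\log|V|=\Theta(K^{12})$ and $\log|P|=O(K^{11})$.

\medskip\noindent\textbf{Addresses.}
Let $q$ be the least power of $2$ above $\max\{4|V|^4,|P|\}$, and regard $P$ as a subset of $\FF_q$. Let $\cP$ be the space of functions $V^2\to\FF_q$ given by Lemma~\ref{lem:code} with $g=2$ and parameter $D$. Then $\log q=\Theta(K^{12})$ and $\log|\cP|=\Theta(K^{24})$. For $y\in\cP^K$, $p\in P$ and $j\in V$, define
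\[
y^{[p]}=\sum_{\zeta=1}^Kp^{\zeta-1}y_\zeta\in\cP,\qquad s_j(y)=(j,\,y|_j).
\]
We call $s_j(y)$ an \emph{address}, and let $S$ be the set of all addresses. We have $|S|\le|V|q^{2DK}=2^{O(K^{19})}$.

Two addresses $s=s_j(y)$ and $s'=s_{j'}(y')$ determine the polynomial
\[
\Delta_{s,s'}(Z)=\sum_{\zeta=1}^K\bigl(y_\zeta(j,j')-y'_\zeta(j,j')\bigr)Z^{\zeta-1}\in\FF_q[Z],
\]
because the pair $(j,j')$ contains both $j$ and $j'$. Let $U$ be the disjoint union of $S$ and $P$. For $E\subset U$, put
\[
\Lambda(E)=(E\cap P)\ \cup\ \bigl\{p\in P:\ \Delta_{s,s'}\ne0\text{ and }\Delta_{s,s'}(p)=0\text{ for some }s,s'\in E\cap S\bigr\}.
\]
Each nonzero $\Delta_{s,s'}$ has fewer than $K$ roots, so
\begin{equation}\label{eq:list}
|E|\le T\quad\Longrightarrow\quad|\Lambda(E)|\le T+T^2K.
\end{equation}

\medskip\noindent\textbf{Elements and views.}
Let $Q$ be the least power of $2$ above $\max\{25|U|^{10},2^{K^{19}}\}$, so that $\log Q=\Theta(K^{19})$. Since $|U|>T$, Lemma~\ref{lem:code} with $g=5$ and parameter $K$ gives a space $\cQ$ of functions $U^5\to\FF_Q$. It satisfies $\log|\cQ|=\Theta(K^{24})$, and its sets $E(z)$ have size at most $T$. We regard $a\in\cQ^K$ as a function $U^5\to\FF_Q^K$. For fixed $u\in U$, the restriction $a|_u$ takes at most $Q^{5K^5}=2^{O(K^{24})}$ values.

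Let $\Omega=\cP^K\times\cQ^K$. For $j\in V$, the \emph{view} of $(y,a)$ at $j$ is
\[
\phi_j(y,a)=\bigl(s_j(y),\ a|_{s_j(y)}\bigr).
\]
It also takes $2^{O(K^{24})}$ values.

\medskip\noindent\textbf{Tests.}
A test $x$ consists of $i\in V$, $p\in P$, indices $\zeta,\xi\in[K]$, a function $\theta\in\cP$, and, for each sign $b$,
\[
\eta^b\in\cP,\qquad\alpha^b\in\cQ,\qquad\beta^b\in\{a|_p:a\in\cQ^K\},\qquad\rho^b\in\phi_i(\Omega).
\]
We require:
\begin{itemize}
\item[(T1)] $\eta^+-\eta^-$ has no zero in $J(i)\times J(i)$;
\item[(T2)] $\alpha^+\ne\alpha^-$, and $J(p)\cap\Lambda(E_x)=\emptyset$, where $E_x=E(\alpha^+-\alpha^-)$.
\end{itemize}
Each of the thirteen items has $2^{O(K^{24})}$ possible values, so $\log|X|=O(K^{24})$.

Let $j\in J(i)$, $(y,a)\in\Omega$ and $s=s_j(y)$. We say that $(y,a)$ \emph{matches side $b$ of $x$ at $j$}, with address $s$, if:
\begin{itemize}
\item[(a)] $s\notin E_x$;
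\item[(b)] $y_\zeta|_j=\eta^b|_j$ and $y^{[p]}|_j=\theta|_j$;
\item[(c)] $a_\xi|_s=\alpha^b|_s$;
\item[(d)] $a(\tau)=\beta^b(\tau)$ for every $\tau\in U^5$ that contains both $s$ and $p$.
\end{itemize}
For fixed $x$, $b$ and $j$, these conditions depend only on the view $\phi_j(y,a)$. Define
\begin{align*}
B_x^b&=\{\omega:\ \omega\text{ matches side $b$ at some }j\in J(i)\},\\
A_x^b&=\{\omega:\ \omega\text{ matches side $b$ at every }j\in J(i),\text{ and }\phi_i(\omega)=\rho^b\}.
\end{align*}
Since $i\in J(i)$, we have $A_x^b\subset B_x^b$. If $(y,a)$ matched side $-$ at $j$ and side $+$ at $j'$, then (b) would give $\eta^-(j,j')=y_\zeta(j,j')=\eta^+(j,j')$, contrary to (T1). So this is a test system. Below, the data of a second test $x'$ carry primes.

\medskip\noindent\textbf{Condition (C).}
Given $x,x'$, assume by symmetry that $i'\in J(i)$. All elements of $A_{x'}^{b'}$ have the same view at $i'$. If one of them lies in $A_x^b$, it matches side $b$ of $x$ at $i'$, and then so do all the others. Hence $x'$ controls $x$.

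\medskip\noindent\textbf{Condition (M).}
Given $x,x'$, this time assume by symmetry that $p'\in J(p)$. By (T2),
\begin{equation}\label{eq:avoid}
p'\notin\Lambda(E_x),\qquad\text{and in particular}\qquad p'\notin E_x.
\end{equation}
Suppose that all four sets $B_x^b\cap B_{x'}^{b'}$ are nonempty. We claim that for each sign $b'$, some element matches side $b'$ of $x'$ with an address in $E_x$.

Fix $b'$. For each sign $b$, pick $(y^b,a^b)\in B_x^b\cap B_{x'}^{b'}$. Let $s^b$ be an address with which it matches side $b$ of $x$, and $r^b$ an address with which it matches side $b'$ of $x'$. Consider
\[
\tau=(s^-,\,s^+,\,r^-,\,r^+,\,p')\in U^5.
\]
Condition (d) for $x'$ gives $a^-(\tau)=(\beta')^{b'}(\tau)=a^+(\tau)$. Condition (c) for $x$ then gives
\[
\alpha^-(\tau)=a^-_\xi(\tau)=a^+_\xi(\tau)=\alpha^+(\tau).
\]
So $\tau$ has an entry in $E_x$. By (a) it is neither $s^-$ nor $s^+$, and by \eqref{eq:avoid} it is not $p'$. Thus $r^-$ or $r^+$ lies in $E_x$, which proves the claim.

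By the claim, $E_x$ contains addresses $s=s_j(y)$ and $s'=s_{j'}(\tilde y)$, with $j,j'\in J(i')$, with which sides $-$ and $+$ of $x'$ are matched, respectively. Apply (b) for $x'$ to both. The coefficient of $Z^{\zeta'-1}$ in $\Delta_{s,s'}$ equals $(\eta')^-(j,j')-(\eta')^+(j,j')$, which is nonzero by (T1). Also,
\[
\Delta_{s,s'}(p')=y^{[p']}(j,j')-\tilde y^{[p']}(j,j')=\theta'(j,j')-\theta'(j,j')=0.
\]
Hence $p'\in\Lambda(E_x)$, contradicting \eqref{eq:avoid}.

\medskip\noindent\textbf{Colorings.}
Color $\Omega$ with $m$ colors, where
\[
m<\min\bigl\{|\cQ|^K,\ |\cP|^{(K-1)/3}\bigr\}.
\]
The right side is $2^{\Omega(K^{25})}$, so it suffices to find two separated elements of the same color.

Fix $m+1$ distinct members of $\cQ^K$. For each $y\in\cP^K$, two of them, $a^-\ne a^+$, are such that $(y,a^-)$ and $(y,a^+)$ have the same color. There are at most $\binom{m+1}{2}m\le m^3$ choices of the pair and the color. So there are fixed $a^-\ne a^+$ and a set $Y\subset\cP^K$ with
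\[
|Y|\ge|\cP|^K/m^3>|\cP|
\]
such that $Y\times\{a^-,a^+\}$ is monochromatic. We now choose the data of a test, in the following order.
\begin{enumerate}
\item Choose $\xi$ with $a_\xi^-\ne a_\xi^+$. Put $\alpha^b=a_\xi^b$ and $E=E(\alpha^+-\alpha^-)$.
\item By \eqref{eq:list} and the choice of $P$, choose $p$ with $J(p)\cap\Lambda(E)=\emptyset$. Put $\beta^b=a^b|_p$.
\item Since $|Y|>|\cP|$, there are distinct $y^-,y^+\in Y$ with $(y^-)^{[p]}=(y^+)^{[p]}$. Call this function $\theta$. Choose $\zeta$ with $y_\zeta^-\ne y_\zeta^+$, and put $\eta^b=y_\zeta^b$.
\item Let $W\subset V$ consist of $E(\eta^+-\eta^-)$ and the first entries of the addresses in $E$. Then $|W|\le4D^2+T$, so there is $i$ with $J(i)\cap W=\emptyset$. Put $\rho^b=\phi_i(y^b,a^b)$.
\end{enumerate}
Steps 2 and 4 give (T2) and (T1), so these data form a test. For every $j\in J(i)$, the element $(y^b,a^b)$ satisfies (a) by step 4, and satisfies (b)--(d) for side $b$ by construction. The test therefore separates $(y^-,a^-)$ from $(y^+,a^+)$, and these have the same color.
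\end{proof}

\subsection{Proof for Theorem~\ref{thm:main}}\label{sec:main}

\ThmMain*

\begin{proof}
By rescaling, take $\gs=1$. For $K\ge2$, let $X_K$ be the set of tests from Lemma~\ref{lem:five}, and let $\cF_K=\{f_\omega:\omega\in\Omega\}\cup\{0\}$. By Lemma~\ref{lem:system}, $\fat_\gamma(\cF_K)\le2$ for $\gamma>1$. Lemma~\ref{lem:union} with $\lambda_K=1+1/K$ gives a bounded class $\cF$ of critical scale $1$.

Take a cover of $\cF$ on $X_K$ by balls of radius $2$, and color each $\omega$ by a ball containing $\lambda_Kf_\omega$. By \eqref{eq:sep}, separated elements give functions at distance $4\lambda_K>4$, so they get different colors. The cover therefore has $2^{\Omega(K^{25})}$ balls. We have $|X_K|\le2^{CK^{24}}$ for an absolute constant $C$. For large $n$, take the largest $K$ with $2^{CK^{24}}\le n$. Then $H(\cF,2,n)=\Omega(K^{25})=\Omega(\log^{25/24}n)$.

Entropy is nonincreasing in the scale, so (1) fails for $c\le2$. On $X_K$ the class $\cF$ takes at most five values. A $c$-compression scheme of size $k$ with $c\le2$ would thus give a cover of radius $2$ with at most $(5|X_K|)^k$ balls. This forces $k=\Omega(K)$ for every $K$, so (2) fails as well. For $c>2$, both statements hold by \eqref{eq:known}.
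\end{proof}

\section{Proofs of the Upper Bounds}

\subsection{Covering Lemma}

Throughout this section we use the following discretization. Let $\cF\subset[-R,R]^\cX$ and $0<\eps\le\gamma\le2R$, and restrict $\cF$ to at most $n$ points. Put $w=\lceil\gamma/\eps\rceil$ and $\delta=\gamma/w\in[\eps/2,\eps]$. Replacing each $f$ by $\lfloor(f+R)/\delta\rfloor$ gives a finite class $G_0$ with values in $\{0,\dots,k\}$, where $k=\lfloor2R/\delta\rfloor\le4R/\eps$.

A \emph{box of width $s$} is a product of intervals of $s+1$ consecutive integers. The functions whose roundings lie in such a box fit in one ball of radius $(s+1)\delta/2$.

A \emph{split} at a point $x$ is a pair of conditions $f(x)<u$ and $f(x)\ge u+w$, with $u$ an integer. A class $G\subset G_0$ \emph{shatters} a set of splits if every choice of one condition from each split is satisfied by some $f\in G$. Two different splits at the same point cannot be shattered, since the low side of one is disjoint from the high side of the other. The points of a shattered set of splits are $\gamma$-shattered by $\cF$.

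\begin{lemma}[Covering Number Bound]\label{lem:cover}
Suppose $\fat_\gamma(\cF)\le d$ with $1\le d\le n$, and put $L=\log(4n/d)$. There is an absolute constant $C$ such that, for every integer $j\ge1$,
\begin{align}
H\bigl(\cF,(j-\tfrac12)\gamma+\eps,n\bigr)&\le C\,d\log\Bigl(\frac{4Rn}{\eps d}\Bigr)\,L^{1/j},\label{eq:odd}\\
H(\cF,\gamma+\eps,n)&\le C\,d\log\Bigl(\frac{4Rn}{\eps d}\Bigr)\,\frac{L}{\log L}.\label{eq:even}
\end{align}
\end{lemma}

\begin{proof}
Let $\Phi(G)$ be the number of sets of splits shattered by $G$. The empty set is counted when $G\ne\emptyset$. A shattered split has $1\le u\le k$, so
\[
\Phi(G)\le M:=\sum_{i=0}^d\binom ni(k+1)^i\le\Bigl(\frac{en(k+1)}{d}\Bigr)^d.
\]
Let $G'$ and $G''$ be the parts of $G$ on the two sides of a split $\sigma$. Neither part shatters a set containing $\sigma$. If both shatter a set $I$, then $G$ shatters both $I$ and $I\cup\{\sigma\}$. Hence
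\begin{equation}\label{eq:pajor}
\Phi(G')+\Phi(G'')\le\Phi(G).
\end{equation}

Fix $\lambda\ge1$ and a nonempty $G_1\subset G_0$. Choose a nonempty $G\subset G_1$ maximizing $|G|/\Phi(G)^\lambda$. Then $|G|\ge|G_1|/M^\lambda$, and every $G'\subset G$ satisfies $(|G'|/|G|)^{1/\lambda}\le\Phi(G')/\Phi(G)$. Fix a point $x$. For $f$ uniform in $G$, write $p_<(u)=\Pr[f(x)<u]$ and $p_\ge(u)=1-p_<(u)$. By \eqref{eq:pajor}, every integer $u$ satisfies
\begin{equation}\label{eq:tails}
p_<(u)^{1/\lambda}+p_\ge(u+w)^{1/\lambda}\le1.
\end{equation}
Since $t^{1/\lambda}\ge t$ on $[0,1]$, this implies
\begin{equation}\label{eq:step}
p_\ge(u+w)\le p_\ge(u)^\lambda,\qquad p_<(u-w)\le p_<(u)^\lambda.
\end{equation}
We now find an interval $I_x$ that misses $f(x)$ with probability at most $2\cdot2^{-L}$.

For \eqref{eq:odd}, take $\lambda=L^{1/j}$, and let $u$ be the largest integer with $p_<(u)\le2^{-\lambda}$. Applying \eqref{eq:tails} at $u+1$ gives $p_\ge(u+1+w)\le2^{-\lambda}$. After $j-1$ applications of \eqref{eq:step}, both $p_<(u-(j-1)w)$ and $p_\ge(u+1+jw)$ are at most $2^{-\lambda^j}=2^{-L}$. Take $I_x=[u-(j-1)w,\,u+jw]$, of width $s=(2j-1)w$.

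For \eqref{eq:even}, take $\lambda=2L/\log L\ge\sqrt L$, and let $u$ be the largest integer with $p_<(u)\le\frac12$. Then $p_\ge(u)$ and $p_<(u+1)$ are at least $\frac12$. By \eqref{eq:tails}, both $p_<(u-w)$ and $p_\ge(u+1+w)$ are at most
\[
(1-2^{-1/\lambda})^\lambda\le\lambda^{-\lambda}\le2^{-L}.
\]
Take $I_x=[u-w,\,u+w]$, of width $s=2w$.

In both cases, the expected number of points with $f(x)\notin I_x$ is at most $2n2^{-L}=d/2$. So at least half of the functions in $G$ have at most $d$ such points. Group these functions according to those points and their values there. This gives at most $M$ groups, each inside a box of width $s$.

We have shown that $M$ boxes cover a fraction at least $1/(2M^\lambda)$ of any nonempty subclass of $G_0$. Apply this repeatedly to the uncovered functions. Since $\ln|G_0|\le n\ln(k+1)\le M$, nothing is left after at most $2M^{\lambda+1}+1$ rounds. Thus $3M^{\lambda+2}$ boxes suffice. Each corresponds to a ball of radius at most $s\delta/2+\eps$, and taking logarithms gives both bounds.
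\end{proof}

\subsection{Proof for Theorem~\ref{thm:range}}\label{sec:range}

\ThmRange*

\begin{proof}
We may assume $\gamma<R$, as otherwise one ball suffices. If $\gamma>\gs$, write $\gamma=\gamma'+\eps$ with $\gamma'>\gs$ and $0<\eps\le\gamma'$, and apply \eqref{eq:even} at scale $\gamma'$. If $\gamma>\frac32\gs$, write $\gamma=\frac32\gamma'+\eps$ in the same way, and apply \eqref{eq:odd} with $j=2$.

For the lower bound, take $\gs=1$. For $D\ge2$, let $\cF_D=\{h_\omega:\omega\in\Omega\}\cup\{0\}$ for the system of Lemma~\ref{lem:four}. Lemmas~\ref{lem:system} and \ref{lem:union}, with $\lambda_D=1+1/D$, give a class $\cF$ of critical scale $1$. By \eqref{eq:sep}, the functions $\lambda_Dh_\omega$ are at pairwise distance more than $3$, so a ball of radius $\frac32$ contains at most one of them. For large $n$ we can choose $D=\Theta((\log n/\log\log n)^{1/3})$ so that the system has at most $n$ tests. Then
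\[
H(\cF,\tfrac32,n)=\Omega(D^4\log D)=\Omega\bigl(\log^{4/3}n/(\log\log n)^{1/3}\bigr).\qedhere
\]
\end{proof}

\subsection{Proof for Proposition~\ref{prop:dim}}\label{sec:dim}

\PropDim*

\begin{proof}
For (2) and (3), repeat the constructions in Theorems~\ref{thm:range} and \ref{thm:main} with all multipliers equal to $1$. The resulting classes have dimension at most $1$ and $2$, respectively, at every scale above $1$. By \eqref{eq:sep}, their covering numbers are superpolynomial at every radius below $\frac32$ and $2$, respectively. Choose $\gamma_0>1$ so that $c\gamma_0$ is below the relevant radius, and multiply the class by $\gamma/\gamma_0$.

For (1), use the discretized class $G_0$. Consider the following conditions $C$, each with a relaxation $\overline C$:
\begin{align*}
C&=\{f(x)<u\},&\overline C&=\{f(x)<u+w\}&&(1\le u\le k+1),\\
C&=\{f(x)\ge u\},&\overline C&=\{f(x)\ge u-w\}&&(0\le u\le k).
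\end{align*}
In each case, $C$ and the complement of $\overline C$ form a split. Given a nonempty $G\subset G_0$, choose $C$ to minimize $|G\cap\overline C|$ subject to $G\cap C\ne\emptyset$. We claim that $G\cap C$ lies in a box of width $3w$.

If not, there are $f_1,f_2\in G\cap C$ and a point $x'$ with $f_2(x')\ge v+3w$, where $v=f_1(x')+1$. Let $C_1=\{f(x')<v\}$ and $C_2=\{f(x')\ge v+3w\}$, so that $f_i\in C_i$. The relaxations $\overline{C_1}$ and $\overline{C_2}$ are the two sides of a split. If $G\cap\overline{C_1}$ were contained in $\overline C$, it would be a proper subset of $G\cap\overline C$, since it misses $f_2$. This contradicts the choice of $C$, and the same applies to $\overline{C_2}$. So each $G\cap\overline{C_i}$ meets both $C$ and the complement of $\overline C$. This is impossible if the two splits are at the same point, and otherwise it contradicts $\fat_\gamma(\cF)\le1$.

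Start from $G=G_0$ and repeatedly remove $G\cap C$. No condition is chosen twice, so $G_0$ is covered by at most $2n(k+1)\le12Rn/\eps$ boxes of width $3w$. Each corresponds to a ball of radius at most $\frac32\gamma+\eps$.
\end{proof}

\end{document}
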